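# A Short Proof of Posterior Consistency in Semiparametric Dynamic Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the posterior consistency theorem of Norets and Shimizu for dynamic discrete choice models with Gumbel mixture priors on the distribution of utility shocks. Replacing the true shock by its mean given the optimal decision rule yields a finitely supported distribution with the same value function and choice probabilities. This distribution is a mixture with zero scale parameters, so the prior support condition reduces to one finite-dimensional limit. No approximation of densities is needed. The true shocks need only have a density and finite first moments.

## 1. Introduction

In a dynamic discrete choice model, the distribution of unobserved utility shocks affects decisions both directly and through the value of future choices. Following Rust (1987), this distribution is usually taken to be extreme value. Norets and Shimizu (2022), henceforth NS, model it instead by a location-scale mixture of Gumbel distributions with an unknown number of components. Their Theorem 1 shows that the posterior concentrates on parameters whose conditional choice probabilities (CCPs) are close to the true ones.

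The proof in NS approximates the true density in a weighted $L^1$ distance. It requires Lipschitz continuity of the CCPs in that distance (their Lemma 2), approximation of smooth densities by mixtures (Lemma 3), continuity of mixtures in their parameters (Lemma 4), and three estimates for the Gumbel kernel (Lemmas 6–8). These are combined with a continuity result of Norets (2010) and the theorem of Schwartz (1965).

NS also give a second route, which is the closest precedent for ours. Their Lemma 5 partitions the shock space into cells on which the optimal decision rule is constant. It places several mixture components around the conditional mean of each cell and solves a linear system for weights that match the CCPs exactly. NS attribute the underlying facts about cell probabilities and means to Norets (2011), which extends the binary choice analysis of Norets and Tang (2014). This route replaces their Lemma 3 but retains the continuity results and Schwartz's theorem. We know of no other proof of the theorem.

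In this paper, we use the same cells and conditional means, but put one component of scale zero at each mean. Every optimal choice at these finitely many points is strict, so it survives small changes in the parameters. Hence there is no need for a distance between densities, kernel estimates, or a system of equations for the weights. The argument rests on the contraction property of the Bellman operator, bounded convergence, and the strong law of large numbers.

Two other ideas are borrowed. McFadden and Train (2000) use Gumbel noise of vanishing scale to approximate static random utility models. Our final step is the classical likelihood argument for finite sample spaces, see Freedman (1963) and Diaconis and Freedman (1990), which we prove in the form needed here. For posterior consistency in other discrete choice settings, see De Blasi, James, and Lau (2010) and Tamer and Walker (2026).

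Sections 2 and 3 define the model. Section 4 states three lemmas and deduces the theorem. Section 5 gives extensions. The lemmas are proved in the Appendix.

## 2. General Model Setup

The observed state is $x\in X=\{1,\ldots,K\}$, and the discount factor $\beta\in[0,1)$ is known. Action $j\in\{0,\ldots,J\}$ pays $u(x,j;\theta)+\epsilon_j$, where $\theta\in\mathbb R^{d_\theta}$, and the next state is drawn from a distribution $G_x^j$. In each period, $\epsilon=(\epsilon_1,\ldots,\epsilon_J)$ is drawn from $F$, independently of the current state and the past.

As in NS, we normalize $\epsilon_0=0$. More generally, every vector in $\mathbb R^J$ is given a zeroth coordinate equal to zero. We write $\|\cdot\|$ for the maximum norm. It is applied only to finite-dimensional vectors, so the choice of norm does not affect the theorem.

For $F$ with finite first moments, the Bellman operator on $\mathbb R^K$ is
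$$
(\Gamma R)(x)=\int\max_j\big[u(x,j;\theta)+\beta G_x^jR+\epsilon_j\big]\,dF(\epsilon), \tag{1}
$$
where $G_x^jR$ is the mean of $R$ under $G_x^j$. Since
$$
\Big|\max_j y_j-\max_j y_j'\Big|\le\|y-y'\|, \tag{2}
$$
$\Gamma$ is a contraction with modulus $\beta$. Its fixed point $Q$ is the *Emax* function. Put $v(x,j)=u(x,j;\theta)+\beta G_x^jQ$. The CCPs are
$$
p(d|x)=\Pr\big(d\text{ maximizes }v(x,j)+\epsilon_j\text{ over }j\big), \tag{3}
$$
and $P(\theta,F)$ denotes their collection. Ties occur only on finitely many hyperplanes, so they have probability zero when $F$ has a density. We write $Q_0$, $v_0$, $p_0$, and $P_0$ for these objects at the data generating values $(\theta_0,F_0)$.

The data $D^n$ consist of $n$ independent and identically distributed histories $(x_{it},d_{it})_{t=1}^T$, with $T$ fixed. Let $n_{dx}$ count the pairs $(i,t)$ with $d_{it}=d$ and $x_{it}=x$. When the transition probabilities and the initial distribution are known, the likelihood is proportional to
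$$
L_n(P)=\prod_{d,x}p(d|x)^{n_{dx}}, \tag{4}
$$
with $0^0=1$. For a prior $\Pi$, the posterior probability of a set $B$ is $\Pi(B|D^n)=\int_BL_n\,d\Pi\big/\int L_n\,d\Pi$.

## 3. Semiparametric Model

Let $Z\in\mathbb R^J$ have independent standard Gumbel coordinates, centered to have mean zero. Under a mixture with $m$ components, an index $k\in\{1,\ldots,m\}$ is drawn with probability $\omega_k$, independently of $Z$, and
$$
\epsilon=\mu_k+\sigma_kZ,\qquad \mu_k=(\mu_{1k},\ldots,\mu_{Jk}). \tag{5}
$$
We call $\psi=(\theta,\omega,\mu,\sigma)$ *admissible* if $\omega$ is a probability vector and every $\sigma_k$ is positive. The corresponding objects from Section 2 are denoted by $\Gamma_\psi$, $Q_\psi$, $v_\psi$, $p_\psi$, and $P_\psi$. The last four are Borel functions of $\psi$, because $Q_\psi$ is a limit of Bellman iterates that are continuous in $\psi$. The prior $\Pi$ is a distribution on $m$ and admissible $\psi$.

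## 4. Approximation Results and Asymptotics

### 4.1. Approximation Results

The first lemma says that finitely many shock values reproduce the true *Emax* function and CCPs, without ties.

**Lemma 1.** *Suppose $F_0$ has a density and finite first moments. Then there exist $m\ge1$, a probability vector $(\omega_1^*,\ldots,\omega_m^*)$, points $\mu_k^*\in\mathbb R^J$, and decision rules $a_k:X\to\{0,\ldots,J\}$, $k=1,\ldots,m$, such that for all $x$ and $d$:*

*(a) for each $k$, $a_k(x)$ is the unique maximizer of $v_0(x,j)+\mu_{jk}^*$ over $j$;*

*(b) $Q_0(x)=\sum_k\omega_k^*\max_j\,[v_0(x,j)+\mu_{jk}^*]$;*

*(c) $p_0(d|x)=\sum_k\omega_k^*\,1\{a_k(x)=d\}$.*

The point $\psi^*=(\theta_0,\omega^*,\mu^*,0)$ has zero scales and lies on the boundary of the admissible set. It is the only point at which we need continuity.

**Lemma 2.** *Suppose (i) $u(x,j;\theta)$ is continuous in $\theta$; (ii) $(\omega_k^*,\mu_k^*,a_k)_{k=1}^m$ satisfy (a)–(c). Then $P_\psi\to P_0$ as $\psi\to\psi^*$ through admissible values with $m$ components.*

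### 4.2. Posterior Consistency

The next lemma does not involve the mixture structure.

**Lemma 3.** *Suppose (i) $\sum_{t=1}^T\Pr(x_{it}=x)>0$ for every $x$ under the data generating process; (ii) $\Pi(P\in U)>0$ for every neighborhood $U$ of $P_0$. Then, for every $\delta>0$, $\Pi(\|P-P_0\|\ge\delta\,|D^n)\to0$ almost surely.*

**Theorem 1.** *Suppose*

*(i) $X$ is finite;*

*(ii) the transition probabilities and the initial distribution of the observed state are known;*

*(iii) under the data generating process, each state has positive probability in some period $t\le T$;*

*(iv) $u(x,j;\theta)$ is continuous in $\theta$;*

*(v) $F_0$ has a density and finite first moments;*

*(vi) for every $m$, every ball centered at an admissible $m$-component point $(\theta_0,\omega,\mu,\sigma)$ has positive prior probability.*

*Then, for every $\delta>0$,*
$$
\Pi\big(\theta,F:\ \|P(\theta,F)-P(\theta_0,F_0)\|>\delta\ \big|\ D^n\big)\to0\quad\text{almost surely.}
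$$

*Proof.* Let $U$ be a neighborhood of $P_0$, and take $m$ and $\psi^*$ from Lemma 1. By Lemma 2, there is $r>0$ such that $P_\psi\in U$ for all admissible $\psi$ with $\|\psi-\psi^*\|<2r$. This includes every admissible $\psi$ in the open ball of radius $r$ around $(\theta_0,\omega^*,\mu^*,(r,\ldots,r))$. That ball has positive prior probability by (vi). Thus $\Pi(P\in U)>0$, and Lemma 3 applies. $\square$

The conclusion and conditions (i)–(iv) are those of Theorem 1 in NS. Condition (v) is weaker than theirs: NS also require the density to be smooth or, on their second route, everywhere positive.

Condition (vi) combines their conditions (vi) and (vii) with their standing assumption that $\Pi(m)>0$ for all $m$. NS list the support conditions for $\theta$ and for the mixture separately, but their proof uses them jointly. The two readings agree when $\theta$ is a priori independent of the mixture.

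For dependent priors, marginal support alone is not enough. To see this, take $K=J=1$, $u(1,0;\theta)=0$, and $u(1,1;\theta)=\theta$. Draw $F$ from a mixture prior with full support and set $\theta=-\operatorname{median}(F)$. Both marginals have full support, yet $p(1|1)=1/2$ with prior and posterior probability one, whatever the true CCP.

## 5. Extensions

The density of $F_0$ serves only to exclude ties. The theorem therefore holds for any $F_0$ with finite first moments under which the true optimal action in each state is almost surely unique. Similarly, the proofs use only that $Z$ has a density and $E\|Z\|<\infty$, so any such kernel can replace the Gumbel.

The number of components can also be bounded in advance: it suffices that condition (vi) hold for a single $m\ge K(J+1)+1$. Indeed, (b) together with (c) for $d=1,\ldots,J$ expresses a point of $\mathbb R^{K(J+1)}$ as a convex combination of vectors, the $k$th of which is determined by $(\mu_k^*,a_k)$. Carathéodory's theorem states that a point in the convex hull of a subset of $\mathbb R^N$ is a convex combination of at most $N+1$ points of that subset. So at most $K(J+1)+1$ of the pairs $(\mu_k^*,a_k)$, with new weights, satisfy the same equations. Property (a) is inherited, and (c) for $d=0$ follows by subtraction. Repeating a pair and splitting its weight gives any larger $m$. The rest of the proof is unchanged.

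Our argument uses the finiteness of $X$. It does not give the density approximation, Lipschitz bounds, or exact matching at positive scales that NS obtain as separate results.

## 6. Conclusion

With finitely many observed states, the true shock distribution is observationally equivalent to a finitely supported one under which all optimal choices are strict. Mixtures with nearby weights and locations and small scales have nearly the same CCPs. The prior gives these mixtures positive probability, and posterior consistency follows from the law of large numbers.

## References

De Blasi, P., L. F. James, and J. W. Lau (2010): "Bayesian Nonparametric Estimation and Consistency of Mixed Multinomial Logit Choice Models," *Bernoulli*, 16, 679–704.

Diaconis, P., and D. Freedman (1990): "On the Uniform Consistency of Bayes Estimates for Multinomial Probabilities," *Annals of Statistics*, 18, 1317–1327.

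Freedman, D. A. (1963): "On the Asymptotic Behavior of Bayes' Estimates in the Discrete Case," *Annals of Mathematical Statistics*, 34, 1386–1403.

McFadden, D., and K. Train (2000): "Mixed MNL Models for Discrete Response," *Journal of Applied Econometrics*, 15, 447–470.

Norets, A. (2010): "Continuity and Differentiability of Expected Value Functions in Dynamic Discrete Choice Models," *Quantitative Economics*, 1, 305–322.

Norets, A. (2011): Manuscript on semiparametric identification of dynamic multinomial choice models, as cited in Norets and Shimizu (2022).

Norets, A., and K. Shimizu (2022): "Semiparametric Bayesian Estimation of Dynamic Discrete Choice Models," arXiv:2202.04339. Numbering refers to the version of August 2023.

Norets, A., and X. Tang (2014): "Semiparametric Inference in Dynamic Binary Choice Models," *Review of Economic Studies*, 81, 1229–1262.

Rust, J. (1987): "Optimal Replacement of GMC Bus Engines: An Empirical Model of Harold Zurcher," *Econometrica*, 55, 999–1033.

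Schwartz, L. (1965): "On Bayes Procedures," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4, 10–26.

Tamer, E., and C. D. Walker (2026): "Nonparametric Bayesian Inference for Partially Identified Discrete Response Models," arXiv:2608.25814.

## Appendix. Proofs

**Proof of Lemma 1.** Let $\epsilon\sim F_0$. Outside a null set, $v_0(x,j)+\epsilon_j$ has a unique maximizer $j$ at every $x$, so $\epsilon$ determines one of finitely many decision rules. Let $a_1,\ldots,a_m$ be the rules that occur with positive probability, and let $A_k$ be the event that the rule is $a_k$. Set
$$
\omega_k^*=\Pr(A_k),\qquad\mu_k^*=E[\epsilon\,|A_k].
$$
Then (c) follows from (3).

Fix $x$ and $k$, and write $d=a_k(x)$. On $A_k$, we have $v_0(x,d)+\epsilon_d>v_0(x,j)+\epsilon_j$ for all $j\ne d$. Taking expectations given $A_k$ preserves these strict inequalities, which proves (a). Consequently,
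$$
E\Big[\max_j\,[v_0(x,j)+\epsilon_j]\ \Big|\ A_k\Big]=v_0(x,d)+\mu_{dk}^*=\max_j\,[v_0(x,j)+\mu_{jk}^*].
$$
Averaging over $k$ with weights $\omega_k^*$ and using the Bellman equation for $Q_0$ gives (b). $\square$

**Proof of Lemma 2.** Let $\psi\to\psi^*$ along a sequence of admissible values. By (1), (2), and (5),
$$
\Big|(\Gamma_\psi Q_0)(x)-\sum_k\omega_k\max_j\big[u(x,j;\theta)+\beta G_x^jQ_0+\mu_{jk}\big]\Big|\le\|\sigma\|\,E\|Z\|\to0 .
$$
The sum converges to $Q_0(x)$ by (b) and the continuity of $u$. Thus $\Gamma_\psi Q_0\to Q_0$. Since $Q_\psi$ is the fixed point of the contraction $\Gamma_\psi$,
$$
\|Q_\psi-Q_0\|\le\beta\|Q_\psi-Q_0\|+\|\Gamma_\psi Q_0-Q_0\|.
$$
Hence $Q_\psi\to Q_0$ and $v_\psi\to v_0$.

For each fixed value of $Z$, it follows that
$$
v_\psi(x,j)+\mu_{jk}+\sigma_kZ_j\to v_0(x,j)+\mu_{jk}^* .
$$
By (a), the left side is eventually maximized over $j$ at $a_k(x)$ alone. Bounded convergence and (c) now give
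$$
p_\psi(d|x)=\sum_k\omega_k\Pr\big(d\text{ maximizes }v_\psi(x,j)+\mu_{jk}+\sigma_kZ_j\big)\to\sum_k\omega_k^*\,1\{a_k(x)=d\}=p_0(d|x).\qquad\square
$$

**Proof of Lemma 3.** Let $q_{dx}=E[n_{dx}]/n=p_0(d|x)\sum_t\Pr(x_{it}=x)$. On the compact set of all collections $P$ of $K$ probability vectors, define
$$
H(P)=-\sum_{d,x:\ q_{dx}>0}q_{dx}\log p(d|x).
$$
This is a continuous map into $[0,\infty]$, and $H(P_0)<\infty$. For each $x$, the inequality $\log y\le y-1$ gives
$$
\sum_{d:\ p_0(d|x)>0}p_0(d|x)\log\frac{p(d|x)}{p_0(d|x)}\le0,
$$
with equality only if $p(\cdot|x)=p_0(\cdot|x)$. By condition (i), $P_0$ is therefore the unique minimizer of $H$.

The set $B=\{P:\|P-P_0\|\ge\delta\}$ is compact and excludes $P_0$, so there are real numbers $c>b>H(P_0)$ with $H\ge c$ on $B$. The set $U=\{H<b\}$ is a neighborhood of $P_0$, so $\Pi(P\in U)>0$. Choose $\eta\in(0,1)$ such that $\kappa=(1-\eta)c-(1+\eta)b>0$.

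By the strong law of large numbers across individuals, almost surely for all large $n$,
$$
(1-\eta)\,nq_{dx}\le n_{dx}\le(1+\eta)\,nq_{dx}\qquad\text{for all }d,x.
$$
This includes the case $q_{dx}=0$, in which $n_{dx}=0$ almost surely. Since $-\log p(d|x)\ge0$, we obtain, simultaneously for all $P$,
$$
(1-\eta)\,nH(P)\le-\log L_n(P)\le(1+\eta)\,nH(P).
$$
Therefore,
$$
\Pi(P\in B\,|D^n)\le\frac{\int_{\{P\in B\}}L_n\,d\Pi}{\int_{\{P\in U\}}L_n\,d\Pi}\le\frac{e^{-n(1-\eta)c}}{\Pi(P\in U)\,e^{-n(1+\eta)b}}=\frac{e^{-\kappa n}}{\Pi(P\in U)}\to0.\qquad\square
$$
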